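# How Many Queries Can Transfer Save an Active Learner?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Labeled data from a related task can spare an active learner some of its queries. We determine how large a saving the standard relatedness assumptions can guarantee, for realizable classification on a finite pool shared by source and target. For every VC class, the largest guaranteed saving from an unlimited, correctly labeled source is governed by a combinatorial parameter, up to logarithmic factors in its size and scale. For fixed VC dimension $d$, the guaranteed saving from $m$ source examples with $\mathcal H\Delta\mathcal H$ distance at most $2\Delta$ and combined risk at most $\lambda$ is $\tilde O(\min\{m,1/\lambda,\Delta^{-2d/(d+1)}\})$ queries. A class built from projective spaces attains this bound. For linear classifiers in fixed dimension $k\ge2$, the exact exponent of $1/\Delta$ is $2-2/k$. A correctly labeled source can therefore be worth polynomially more than a classifier with error $\Delta$, and it can remain useful at error rates far below $\Delta$.**

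## I. Introduction

An active learner economizes on labels by choosing which ones to request. At first it has nothing on which to base that choice, and it may spend most of its budget before it finds an informative example. This is the *cold start* problem.

Kale and Liu [1] address it with *transfer learning*. Their algorithm, TIWAL CAL, combines the weighted source and target risks of [2] with the active learner of [3]. Their generalization bound is a convex combination of a target term and a source term. The source term grows with $1/\sqrt m$, where $m$ is the source sample size, with the $\mathcal H\Delta\mathcal H$ distance $2\Delta$ between the domains, and with their combined risk $\lambda$. They identify this persistent error as a weakness of the framework. They observe fewer queries in experiments but do not bound the saving.

Their bound suggests how far any improvement might go. An unlimited, correctly labeled source supplies a classifier with target error at most $\Delta$. For fixed VC dimension, such a classifier costs $\tilde O(1/\Delta)$ target labels. One might therefore expect the source to be worth about $1/\Delta$ queries, and to matter little once the learner needs much smaller error.

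In this paper, we show that this expectation is wrong and find the correct limit. We assume a realizable target and a source on the same finite pool, and we count only savings that hold for *every* source meeting the assumptions. We characterize these savings for each VC class, up to logarithmic factors in size and scale, by showing how a learner can manufacture its own source. For VC dimension $d$, the largest possible saving is $\tilde\Theta(\Delta^{-2d/(d+1)})$. For linear classifiers in $\mathbb R^k$, it is $\tilde\Theta(\Delta^{-2+2/k})$. We then include $m$ and $\lambda$, and we also bound the factor by which transfer can accelerate learning.

## II. Related Work

Most guarantees for transfer active learning concern a particular method or a different model of relatedness. [4] guides queries with a domain separator, and [5] learns a prior shared by many tasks. [6] and [7] analyze nearest neighbor methods under covariate shift. [8] uses data logged by a known policy. Recently, [9] selects queries and weights jointly and proves a discrepancy-based risk bound. The closest work in aim is [10], which derives minimax rates for passive transfer. That analysis takes the worst case over targets, whereas we compare optimal active learners, with and without a source, on the same target. To our knowledge, the resulting saving has not been determined before.

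Our tools come from two literatures. [11] introduces star sets and relates them to the halving algorithm of [12]. Cold start examples in convex position, and the strategy of querying points that split a posterior, appear in [13]. In discrepancy theory, $\Delta^{-2d/(d+1)}$ is the classical size of a $\Delta$-approximation for a class of VC dimension $d$ [14], [15]. Our upper bounds use partial coloring and chaining from that theory. Our examples use its eigenvalue method [15] and Alexander's distance method [16]. The new ingredients are the reductions between these quantities and query savings.

## III. Methodology

We first specify what the learner may assume about the source and how its cost is measured. We then describe the simulation and state the bounds. Proofs omitted here are in the Appendix, and logarithms are base 2.

### A. Transfer learning framework

Let $\mathcal H$ be a class of $\{\pm1\}$-valued functions with finite VC dimension $d\ge1$. The *target* is a distribution $\mathcal D_T$ with finite support $X$, called the *pool*, together with an unknown labeling $f_T\in\mathcal H$. A *source* is a distribution $\mathcal D_S$ on $X$ with an arbitrary labeling $f_S$. We write $\epsilon_T(h)=\mathcal D_T\{h\ne f_T\}$, and likewise $\epsilon_S(h)$. For a signed measure $\nu$, let
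$$\|\nu\|_{\mathcal H}=\max_{h,h'\in\mathcal H}|\nu\{h\ne h'\}|.$$

For $0<\Delta\le1/2$ and $0\le\lambda\le1/2$, a source is *$(\Delta,\lambda)$-related* to the target if
$$\tfrac12d_{\mathcal H\Delta\mathcal H}(\mathcal D_S,\mathcal D_T)=\|\mathcal D_S-\mathcal D_T\|_{\mathcal H}\le\Delta,\qquad \min_{h\in\mathcal H}\big(\epsilon_S(h)+\epsilon_T(h)\big)\le\lambda .$$
These are the two similarity measures used in [1]. When $\lambda=0$, the source labels equal $f_T$ on the support of $\mathcal D_S$.

### B. Active learning framework

A learner knows $\mathcal H$, $\mathcal D_T$ and all parameters. It may randomize, adaptively query $f_T$ on $X$, and output any classifier. Let $\Lambda(\mathcal D_T,\varepsilon)$ be the smallest query budget that gives target error at most $\varepsilon$ with probability at least $2/3$, for every $f_T\in\mathcal H$.

Define $\Lambda_{\Delta,\lambda,m}(\mathcal D_T,\varepsilon)$ in the same way for a learner that also receives $m\ge1$ independent labeled source examples and must succeed for every $(\Delta,\lambda)$-related source. When $m=\infty$, it receives $\mathcal D_S$ and the labels on its support. We abbreviate $\Lambda_\Delta=\Lambda_{\Delta,0,\infty}$, so that $\Lambda_\Delta\le\Lambda_{\Delta,\lambda,m}\le\Lambda$.

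**Definition 1.** *The **worth** of a source is*
$$W_{\mathcal H}(\Delta,\lambda,m)=\sup_{\mathcal D_T,\ \varepsilon>0}\big(\Lambda(\mathcal D_T,\varepsilon)-\Lambda_{\Delta,\lambda,m}(\mathcal D_T,\varepsilon)\big).$$
*We write $W_{\mathcal H}(\Delta)=W_{\mathcal H}(\Delta,0,\infty)$.*

A finite set $Y$ is a *star set* if there are $h_0\in\mathcal H$ and, for each $y\in Y$, some $h_y\in\mathcal H$ that differs from $h_0$ at $y$ and nowhere else in $Y$. Subsets of star sets are star sets. The following standard fact explains why they cause cold starts.

**Lemma 1.** *If the pool is a star set of $n$ points and $\varepsilon<\min_x\mathcal D_T(x)$, then $\Lambda\ge(2n-1)/3$.*

*Proof.* Draw $f_T$ uniformly from the $n+1$ witnesses. Fix the random bits of a learner with budget $B$, and answer its queries according to $h_0$. All but at most $B$ witnesses produce this transcript, and the output is accurate for at most one of those that do. Hence $(B+1)/(n+1)\ge2/3$. ∎

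### C. Simulating a source

A source helps on a star set when it is forced to cover most of the points.

**Definition 2.** *A **$\gamma$-thinning** of a distribution $D$ with support $Y$ is a distribution $P$ supported on at most $0.9|Y|$ points of $Y$, with $\|P-D\|_{\mathcal H}\le\gamma$. A nonempty star set is **$\gamma$-rigid** if it is the support of a distribution that has no $\gamma$-thinning. Let $s_{\mathcal H}(\gamma)$ be the largest size of a $\gamma$-rigid star set.*

Rigid star sets also limit what a source can offer. If they are all small, a learner can reweight the pool until its support contains no large star set, and then label that support cheaply.

Every distribution is within $\Delta/2$, in $\|\cdot\|_{\mathcal H}$, of one supported on at most $n_0=O(d\Delta^{-2}\log(2d/\Delta))$ of its points [17]. Let $\tau$ be the least integer with $0.9^\tau n_0<1$. Put $\gamma=\Delta/(2\tau)$ and $s=s_{\mathcal H}(\gamma)$.

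**Algorithm 1** Source simulation

1. Choose $\mu$ on at most $n_0$ points of $X$, with $\|\mu-\mathcal D_T\|_{\mathcal H}\le\Delta/2$. Let $Z$ be its support.
2. For $t=1,\dots,\tau$:
   - Remove disjoint star sets $Y_1,Y_2,\dots$ of more than $s$ points from $Z$, until the remainder $R_t$ contains no such set.
   - On each $Y_i$, replace $\mu$ by $\mu(Y_i)P_i$, where $P_i$ is a $\gamma$-thinning of $\mu(\cdot\mid Y_i)$.
   - Let $Z$ be the union of the supports of the $P_i$.
3. Learn all labels on $R=\bigcup_tR_t$ by halving (Appendix A).
4. Return $\mu$ and these labels.

**Lemma 2.** *Algorithm 1 returns a $(\Delta,0)$-related source after at most $(\tau s+1)\,d\log(n_0+1)$ queries.*

### D. Bounds on worth and acceleration

Lemmas 1 and 2 give a characterization for every class.

**Theorem 1.** *There is a universal constant $C$ such that, with $L=\log(2d/\Delta)$,*
$$\tfrac12\,s_{\mathcal H}(\Delta)\ \le\ W_{\mathcal H}(\Delta)\ \le\ C\,dL^2\,s_{\mathcal H}\!\left(\frac{\Delta}{CL}\right).$$

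From here on the dimension is fixed. Constants may depend on it, and $\tilde O(u)$ hides powers of $\log(2+u+1/u)$. By linear classifiers we mean halfspaces with arbitrary offset.

**Lemma 3.** *Every distribution with a support $Y$ of $n\ge2$ points has an $\tilde O(n^{-(r+1)/(2r)})$-thinning, where (a) $r=d$ in general, and (b) $r=k-1$ if $\mathcal H$ is the class of linear classifiers in $\mathbb R^k$, $k\ge2$, and $Y$ is a star set.*

Applied directly to $\mathcal H\Delta\mathcal H$, the classical bound would give only $r=2d$ in part (a). For the next theorem, let
$$M_r=\min\{m,\ 1/\lambda,\ \Delta^{-2r/(r+1)}\},\qquad 1/0=\infty .$$

**Theorem 2.** *(a) Every class of VC dimension at most $d$ has $W_{\mathcal H}(\Delta,\lambda,m)=\tilde O(M_d)$. One such class has $W_{\mathcal H}(\Delta,\lambda,m)=\Omega(M_d)$ whenever $M_d$ is sufficiently large.*

*(b) For linear classifiers in $\mathbb R^k$, $k\ge2$, we have $W_{\mathcal H}(\Delta,\lambda,m)=\tilde\Theta(M_{k-1})$ whenever $M_{k-1}$ is sufficiently large.*

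The worth is a difference of query counts. Our last bound limits their ratio.

**Theorem 3.** *On any pool of $n$ points, let $K=\Lambda_\Delta(\mathcal D_T,\varepsilon)$. Then*
$$\Lambda(\mathcal D_T,\varepsilon)\le C\left(K+1+\frac{(K+1)^{(d-1)/(2d)}}{\Delta}\right)\log^C(2n),$$
*where $C$ depends only on $d$.*

**Implication:** The bound of [1] adds $\Delta$ and $\lambda$, but the two have different prices in queries. Label disagreement caps the worth near $1/\lambda$, while distribution shift caps it at a power of $1/\Delta$ that approaches 2 as the dimension grows. Beyond this allowance, no algorithm can be guaranteed to improve on the best learner without a source. This includes TIWAL CAL with any schedule of weights, since a pool learner can generate its own stream. Theorem 3 adds that transfer can reduce the cost to a polylogarithmic number of queries only if the cost was already within polylogarithmic factors of $1/\Delta$ or less.

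## IV. Examples

We now prove the lower bounds in Theorem 2. Both examples use star sets on which small $\mathcal H\Delta\mathcal H$ distance forces small Euclidean distance.

### A. Pools

**Projective spaces:** For a prime $q$, the pool consists of the $N=(q^{d+1}-1)/(q-1)$ points of $d$-dimensional projective space over $\mathbb F_q$. The positive set of a hypothesis is empty, a single point, or a hyperplane. Taking disjoint copies for all $q$ gives a single class. Here we set $r=d$.

This class has VC dimension at most $d$. The case $d=1$ is immediate. For $d\ge2$, a shattered set of $d+1$ points would lie in a hyperplane, so one of its points would be in the span of the other $d$. No positive set could then contain those $d$ points and omit the last.

**Lifted grids:** For $r=k-1$ and an integer $q\ge2$, the pool is $\{(z,|z|^2):z\in\{1,\dots,q\}^r\}\subset\mathbb R^k$, so $N=q^r$. The hypotheses are the linear classifiers.

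**Lemma 4.** *Each pool is a star set. There is a constant $\kappa$, depending only on $r$, such that every signed measure $\nu$ on the pool with total mass zero satisfies*
$$\|\nu\|_2^2\le\kappa N^{1/r}\|\nu\|_{\mathcal H}^2.$$

*Proof.* Both classes contain a hypothesis that is negative on the whole pool. Hence $|\nu(A)|\le\|\nu\|_{\mathcal H}$ for every positive set $A$. Singletons are positive sets in the first pool by definition. In the second, $|z-z'|^2$ is an affine function of $(z',|z'|^2)$, and thresholding it at $1/2$ isolates $z$. So both pools are star sets.

Projective space has $N$ hyperplanes. Each point lies on $(q^d-1)/(q-1)$ of them, and each pair of points on $(q^{d-1}-1)/(q-1)$. Since $\nu$ has mass zero, summing over hyperplanes gives
$$\sum_A\nu(A)^2=q^{d-1}\|\nu\|_2^2 .$$
As $q^d\le N\le2q^d$, the claim holds with $\kappa=2$.

For the grid, let $A=\{z:\langle u,z\rangle\le b\}$, where $u$ is a uniform unit vector and $b$ is uniform on $[-q\sqrt r,q\sqrt r]$. This is a positive set. It separates $z$ from $z'$ with probability $c_r|z-z'|/q$, for a constant $c_r>0$. Expanding $(\mathbb 1_A(z)-\mathbb 1_A(z'))^2$ and using that $\nu$ has mass zero,
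$$\mathbb E\,\nu(A)^2=-\frac{c_r}{2q}\sum_{z,z'}\nu(z)\nu(z')|z-z'|.$$
Now $|x|=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-t|x|^2})t^{-3/2}dt$, so
$$\mathbb E\,\nu(A)^2=\frac{c_r}{4\sqrt\pi\,q}\int_0^\infty\sum_{z,z'}\nu(z)\nu(z')e^{-t|z-z'|^2}\,t^{-3/2}\,dt .$$
The inner sum is nonnegative because the Gaussian kernel is positive semidefinite. For $t$ above a constant depending on $r$, we have $\sum_{z\in\mathbb Z^r\setminus\{0\}}e^{-t|z|^2}\le1/2$. The inner sum is then at least $\|\nu\|_2^2/2$. Thus $\mathbb E\,\nu(A)^2=\Omega(\|\nu\|_2^2/q)$, and $q=N^{1/r}$. ∎

### B. Results

**Theorem 4.** *On either pool, let $\mathcal D_T$ be uniform and $\varepsilon=1/(2N)$. Then*
$$\Lambda\ge\frac{2N-1}3,\qquad\Lambda_\Delta\le4\kappa\Delta^2N^{2+1/r}.$$
*Moreover, there is $c>0$, depending only on $r$, such that $\Lambda_{\Delta,\lambda,m}\le N/50$ whenever $N\le cM_r$.*

*Proof.* The first bound is Lemma 1. Call a point *light* if its source mass is below $1/(2N)$. Each light point contributes more than $1/(4N^2)$ to $\|\mathcal D_S-\mathcal D_T\|_2^2$. By Lemma 4, there are at most $4\kappa\Delta^2N^{2+1/r}$ light points. When $\lambda=0$ and $m=\infty$, querying them completes the labeling of the pool.

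For the last claim, choose $c$ so that at most $N/100$ points are light, $20N\le m$, and $20N\lambda\le1/10$. Since $\lambda<1/N$, a minimizer of the combined risk equals $f_T$ on the pool. Hence $\epsilon_S(f_T)\le\lambda$.

The learner takes $20N$ source examples, accepts their labels, and queries the unseen points until its budget runs out. All accepted labels are correct with probability at least $0.9$. Each point that is not light is unseen with probability at most $e^{-10}$. By Markov's inequality, more than $N/100$ of these are unseen with probability at most $100e^{-10}<0.01$. So $N/50$ queries recover every label with probability at least $0.89$. ∎

Consecutive pool sizes differ by a bounded factor, using Bertrand's postulate in the projective case. For large $M_r$, we may therefore take $N=\Theta(M_r)$ with $3\le N\le cM_r$. The saving is at least $N/2$, which proves the lower bounds in Theorem 2.

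With $m=\infty$ and $\lambda=0$, transfer thus removes more than 95% of the queries at an error rate $\varepsilon=\Theta(\Delta^{2r/(r+1)})$. For $r\ge2$, this is polynomially smaller than $\Delta$. At such error rates, the bound of [1] for a source at distance $2\Delta$ is optimized by ignoring the source.

The projective pools also test Theorem 3. For $1/\Delta\le N\le\Delta^{-2d/(d+1)}$, put $\bar K=\Delta^2N^{2+1/d}$. Substituting $K\le8\bar K$ gives $\Lambda=\tilde O(N(N/\bar K)^{1/(2d)})$, whereas in fact $\Lambda=\Theta(N)$. Up to logarithms, Theorem 3 is therefore tight at the upper end of this range, and within a factor $\Delta^{-1/(2d)}$ throughout it.

## V. Discussion

The $\mathcal H\Delta\mathcal H$ distance is usually read as a bound on the error of a transferred classifier. Our results show that it also controls coverage. A source that matches the target on all disagreement regions may be forced to include many individual points, and an active learner can query the few that remain. Theorem 1 shows that, up to its logarithmic losses, this mechanism accounts for the largest guaranteed saving in every class.

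These are worst-case guarantees, and a fortunate source can save more. We have treated realizable targets only and have ignored computation. The lower bounds also use the assumption that the source lives on the pool. This costs nothing in the projective example, where the pool can be the entire domain, but it is a real restriction for linear classifiers. All upper bounds remain valid if sources outside the pool are allowed.

Two questions remain open. One is to close the gap between Theorems 3 and 4 at intermediate pool sizes. The other is to find the worth of a source for a noisy target, where a simulated source no longer inherits the labels of a single hypothesis.

## Appendix

### A. Proofs of Lemma 2 and Theorem 1

*Lemma 2.* The required thinnings exist because each $Y_i$ has more than $s$ points. A round changes $\mu$ by at most $\gamma\sum_i\mu(Y_i)\le\gamma$ in $\|\cdot\|_{\mathcal H}$, and shrinks $Z$ to at most $0.9$ of its size. After $\tau$ rounds, $Z$ is empty, $\mu$ is supported on $R$, and $\|\mu-\mathcal D_T\|_{\mathcal H}\le\Delta/2+\tau\gamma=\Delta$. A star set in $R$ has at most $s$ points in each $R_t$, and hence at most $\tau s$ points.

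We recall the halving argument of [11], [12]. Let $V$ be the set of labelings of $R$ by $\mathcal H$ that are consistent with the answers so far. Suppose $|V|\ge2$, and let $g$ be their majority vote. Choose an inclusion-minimal $S\subseteq R$ on which at most one member of $V$ agrees with $g$. By minimality, for each $y\in S$, some member disagrees with $g$ at $y$ and nowhere else in $S$.

If a member agrees with $g$ on all of $S$, then $S$ is a star set. Otherwise, $S\setminus\{y_0\}$ is a star set for any $y_0\in S$, with the member for $y_0$ serving as $h_0$. Thus $|S|\le\tau s+1$. Querying $S$ either refutes $g$ somewhere or leaves a single member, so it at least halves $V$. Initially $|V|\le(n_0+1)^d$ by Sauer's lemma, which gives the query bound. ∎

*Theorem 1.* A learner without a source can run Algorithm 1 and pass the result to an optimal learner with a source. Since $\tau$ and $\log(n_0+1)$ are $O(L)$, and $s_{\mathcal H}$ is nonincreasing, Lemma 2 gives the upper bound.

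For the lower bound, take a $\Delta$-rigid star set of $n$ points. Let $\mathcal D_T$ witness its rigidity, and let $\varepsilon<\min_x\mathcal D_T(x)$. Every $(\Delta,0)$-related source labels more than $0.9n$ points correctly, so $\Lambda_\Delta\le\lfloor n/10\rfloor$. By Lemma 1, the saving is at least $\lceil(2n-1)/3\rceil-\lfloor n/10\rfloor\ge n/2$. ∎

### B. Proof of Lemma 3

For bounded $n$, a point mass is a 1-thinning, so assume that $n$ is large.

*Step 1: Reduction to a subspace.* Suppose that every pointwise product $hh'$, viewed in $\mathbb R^Y$, is within Euclidean distance $\rho$ of a fixed subspace $V$ of dimension at most $n/100$. We show that every $D$ with support $Y$ has an $O(\rho\sqrt{\log n}/n)$-thinning.

We use Theorem 4 of [18], letting its tolerance tend to zero. If $v_j\in\mathbb R^{n'}$ and $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le n'/16$, then some $\chi\in[-1,1]^{n'}$ has at least $n'/2$ entries equal to $\pm1$ and satisfies $|\langle\chi,v_j\rangle|\le c_j\|v_j\|_2$ for all $j$.

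Work on the $n'=\lceil n/2\rceil$ lightest points, each of mass at most $2/n$. Write each product as $hh'=v+w$, with $v\in V$ and $\|w\|_2\le\rho$. Give threshold 0 to the vectors $(D(y)u(y))_y$, for $u\equiv1$ and for $u$ in a basis of $V$. Give threshold $4\sqrt{2d\ln(n+1)}$ to the at most $(n+1)^{2d}$ vectors $(D(y)w(y))_y$. The sum in the hypothesis is at most $n/100+2\le n'/16$.

Extend $\chi$ by zero. After negating it if necessary, at least $n/8$ entries equal $-1$. Then $P=(1+\chi)D$ is a distribution on at most $7n/8$ points. Since $\mathbb 1\{h\ne h'\}=(1-hh')/2$,
$$|(P-D)\{h\ne h'\}|=\tfrac12\Big|\sum_y\chi(y)D(y)w(y)\Big|=O(\rho\sqrt{\log n}/n).$$
It remains to find $V$ with $\rho=\tilde O(n^{1/2-1/(2r)})$.

*Step 2: Part (a).* By Haussler's packing bound [19], for every $Z\subseteq Y$ and $t>0$ there is a set $\mathcal N(Z,t)\subseteq\mathcal H$ of size $O(\max\{1,|Z|/t\}^d)$ such that every hypothesis differs from some member on at most $t$ points of $Z$.

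Fix an integer $J\ge0$ and put $t=n/2^J$. Given $h$, let $h_J$ be a nearest member of $\mathcal N(Y,t)$. For $j=J,\dots,1$, let $h_{j-1}$ be a fixed nearest member of $\mathcal N(Y,n/2^{j-1})$ to $h_j$. Put $u_0=h_0$ and $u_j=h_j-h_{j-1}$. There are $O(2^{jd})$ possibilities for $u_j$, each supported on at most $2n/2^j$ points.

Given $h'$, let $h'_j$ be a nearest member of $\mathcal N(\operatorname{supp}u_j,t)$. For each $u_j$, there are $O(2^{(J-j)d})$ possibilities for $h'_j$. So the span $V$ of all possible vectors $u_jh'_j$ has dimension at most $C(J+1)2^{Jd}$. Furthermore,
$$hh'-\sum_{j=0}^Ju_jh'_j=(h-h_J)h'+\sum_{j=0}^Ju_j(h'-h'_j).$$
Each of the $J+2$ terms on the right has at most $t$ nonzero entries, each of magnitude at most 4. Thus $\rho\le4(J+2)\sqrt t$. Take the largest $J$ with $C(J+1)2^{Jd}\le n/100$. Then $J\le\log n$ and $t=\tilde O(n^{1-1/d})$, as required.

*Step 3: Part (b).* Split the star set $Y$ according to the sign of $h_0$. Within either part, $h_y$ separates $y$ from the other points. So every point of the part is a vertex of its convex hull $G$.

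We claim that any $j$ hyperplanes divide such a part into $O(j^{k-1})$ classes. This is a simple case of the zone bounds in [20], and we include a proof. Without changing any labels, perturb the hyperplanes so that they are in general position and avoid $Y$. Add $k+1$ more that enclose $Y$. An occupied closed cell is then a polytope with a vertex of $G$ in its interior. It is therefore not contained in $G$, and it has a vertex outside $G$. Let $F$ be a face of the cell of least dimension that meets $G$.

- If $\dim F\ge1$, the convex set $G\cap\operatorname{aff}F$ meets $F$ but not its relative boundary, so it lies inside $F$. Hence $F$ is determined by its affine hull, for which there are $O(j^{k-1})$ choices.
- If $\dim F=0$, some edge of the cell has exactly one endpoint in $G$. Each of the $O(j^{k-1})$ lines of the arrangement contains at most two such edges.

Every face belongs to at most $2^k$ cells, which proves the claim.

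Chazelle and Welzl [21] show that if any $j$ members of a set system divide its $n$ points into $O(j^r)$ classes, with $r\ge1$, then the points can be ordered so that each member separates $O(n^{1-1/r}\log^2n)$ consecutive pairs. Apply this to $Y$ with $r=k-1$, and cut the ordering into blocks of 200 points. Let $V$ be the space of vectors that are constant on each block. Each $hh'$ is constant on all but $\tilde O(n^{1-1/r})$ blocks, so $\rho=\tilde O(n^{1/2-1/(2r)})$. ∎

### C. Upper bounds in Theorem 2

Lemma 3 gives $s_{\mathcal H}(\gamma)=\tilde O(\gamma^{-2r/(r+1)})$. Theorem 1 then gives $W_{\mathcal H}(\Delta,\lambda,m)\le W_{\mathcal H}(\Delta)=\tilde O(\Delta^{-2r/(r+1)})$.

The target is itself a related source, and $m$ examples from it cost at most $m$ queries. So the worth is at most $m$.

If $\lambda>0$, there is a set of $\tilde O(1/\lambda)$ pool points that meets every disagreement region of target mass above $\lambda$ [17]. Query this set and choose a consistent $h\in\mathcal H$. Then $(\mathcal D_T,h)$ is a $(\Delta,\lambda)$-related source, from which the learner can sample freely. So the worth is also $\tilde O(1/\lambda)$. ∎

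### D. Proof of Theorem 3

Put $K'=K+2$, $b=\lceil\log n\rceil+3$ and $\ell=4bK'$. Apply Lemma 3(a) repeatedly to any distribution, until at most $2K'$ of its support points remain. The support sizes decrease at least geometrically, so the errors sum to at most some $\eta=\tilde O(K'^{-(d+1)/(2d)})$. Let
$$Q=\max\{6\ell,\ 12\ell\eta/\Delta\}.$$
We prove that $\Lambda\le3Qd\log(n+1)$, which implies the theorem because $K\le n$. By the minimax theorem, it suffices to give a learner with this budget and average success probability $2/3$ for each prior on the labelings of $X$ by $\mathcal H$.

Let $g$ be the current posterior majority vote. While some point has posterior probability above $1/Q$ of disagreeing with $g$, the learner queries such a point. It then outputs $g$. Each answer has conditional entropy at least $2/Q$, and the entire transcript has entropy at most $d\log(n+1)$. The expected number of queries is therefore at most $Qd\log(n+1)/2$. By Markov's inequality, the budget is exceeded with probability at most $1/6$.

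It remains to show that, when the loop ends, $g$ has error above $\varepsilon$ with posterior probability at most $1/6$. Suppose not. Draw $h_1,\dots,h_\ell$ independently from the posterior conditioned on this event. Let $E_i=\{h_i\ne g\}$ and $U=\bigcup_iE_i$. Each point lies in $E_i$ with probability at most $6/Q\le1/\ell$. It therefore lies in $b$ or more of the sets with probability at most $1/b!\le1/(4n)$. Also $\mathbb E\,\mathcal D_T(U)\le6\ell/Q$. So we may fix a draw for which $\mathcal D_T(U)\le12\ell/Q$ and every point lies in fewer than $b$ sets.

Let $P$ be a distribution on at most $2K'$ points of $U$ that is within $\eta$ of $\mathcal D_T(\cdot\mid U)$. Define
$$\mathcal D_S=\mathcal D_T|_{X\setminus U}+\mathcal D_T(U)\,P .$$
Then $\|\mathcal D_S-\mathcal D_T\|_{\mathcal H}\le12\ell\eta/Q\le\Delta$. The support of $\mathcal D_S$ meets at most $2bK'$ of the $E_i$. Let $I$ index the others, so that $|I|\ge2bK'$. For every $i\in I$, the same source $(\mathcal D_S,g)$ is $(\Delta,0)$-related to the target labeled by $h_i$.

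Give this source to a learner with budget $K$, fix its random bits, and answer its queries according to $g$. The queries meet at most $bK$ of the $E_i$. For all other targets $h_i$ with $i\in I$, the learner returns the same classifier $\hat g$. Let $A=\{\hat g\ne g\}$. Success on such an $h_i$ requires
$$\mathcal D_T(A\triangle E_i)\le\varepsilon<\mathcal D_T(E_i),$$
and hence $\mathcal D_T(A\cap E_i)>\mathcal D_T(A)/2$. Since $\sum_i\mathcal D_T(A\cap E_i)\le b\,\mathcal D_T(A)$, this holds for fewer than $2b$ indices. The learner thus succeeds on at most $bK'\le|I|/2$ indices in $I$. Averaging over its random bits contradicts $K=\Lambda_\Delta$. ∎
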